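\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\bigOh}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Meeting the deadlines of parallel jobs\\
upon heterogeneous multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study parallel jobs with integer release times and hard deadlines on $m$
heterogeneous processors. The rate of a job depends on the set of processors
it holds. Preemptions and migrations are free, and schedulers are
deterministic, with unrestricted running time. For \emph{subadditive} rates,
which extend work-limited parallelism, we prove that a separate demand
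condition on each processor characterizes feasibility up to a constant speed
factor, and that the optimal speed-up of an on-line scheduler is
$(1+o(1))\log_2\log_2 m$. Without subadditivity the speed-up is polynomial.
For rigid jobs on dedicated processors it lies between $\Omega(m^{1/4})$ and
$\bigOh((m\log m)^{1/3})$. For arbitrary jobs which may also slow each other
down, it lies between $\Omega(\sqrt m)$ and $\bigOh(\sqrt{m\log m})$.
\end{abstract}

\sloppy
\section{Introduction}

A real-time system must complete each of its jobs between a release time and
a deadline. A set of jobs is \emph{feasible} if some schedule does so. On one
processor, two facts settle the problem. A job set is feasible if and only if
no time interval is asked for more work than its length, and Earliest Deadline
First ({\tt EDF}) then meets all deadlines~\cite{horn}. Moreover {\tt EDF} is
\emph{on-line}: it needs no knowledge of future jobs.

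On several processors no on-line scheduler has this property~\cite{dm}.
Schedulers are therefore compared by their \emph{speed-up}, the factor by
which the processors must be accelerated so that they succeed on every job
set that is feasible at the original speed.

Collette, Cucu and Goossens~\cite{ccg} allowed a job to run on several
processors at once. They isolated a restriction, \emph{work-limited
parallelism}, under which implicit deadline tasks on identical processors
have an exact utilization test and an optimal scheduler. They asked how the
restriction should be extended to heterogeneous platforms. We give an answer,
for arbitrary deadlines, and we determine how much of the uniprocessor theory
survives with the restriction and without it.

\subsection{Model}

Let $P=\{1,\ldots,m\}$ be the processors. Each job $j$ has a \emph{rate
function} $\gamma_j:2^P\to\mathbb{R}_+$. While it holds the set $S$, it
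completes $\gamma_j(S)$ units of execution per time unit. We assume that
$\gamma_j(\emptyset)=0$ and that $\gamma_j$ is non-decreasing.

\begin{definition}[subadditive parallelism]
A job $j$ is \emph{subadditive} if
$$\gamma_j(S\cup S')\le\gamma_j(S)+\gamma_j(S')
\qquad\text{for all }S,S'\subseteq P.$$
\end{definition}

The work-limited jobs of~\cite{ccg} are subadditive, since their rate per
processor decreases with the number of processors. So are sequential jobs on
unrelated processors, for which $\gamma_j(S)=\max_{i\in S}\gamma_j(\{i\})$.

A subadditive job may still depend strongly on holding its processors
\emph{simultaneously}. For instance, label the processors by
$\{1,\ldots,100\}^k$. Consider the $k$ sets $E_u=\{v: v_u\ne1\}$ and the
singleton $\{(1,\ldots,1)\}$, and let $\gamma(S)$ be the least number of these
sets which cover $S$. Then $\gamma$ is subadditive, $\gamma(P)=k+1$ and
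$\gamma(E_u)=1$. Removing one percent of the processors divides the rate by
$\Theta(\log m)$.

The basic job which is \emph{not} subadditive is the \emph{rigid} one. It has
a non-empty dedicated set $S_j$, and its rate is $1$ when it holds all of
$S_j$ and $0$ otherwise.

\subsection{Related research}

For sequential jobs on identical processors, {\tt EDF} has speed-up
$2-1/m$~\cite{pstw}. For sequential jobs on unrelated processors, Devanur and
Kulkarni~\cite{dk} construct non-migratory schedules off-line at constant
speed. On-line, Anand et al.~\cite{abfgk} prove that constant speed leaves a
competitive ratio $\Omega(\log m)$ for the maximum weighted flow time. This
is the closest published result we know to our lower bound for subadditive
jobs.

Subadditive rate functions were introduced into scheduling by Fotakis,
Matuschke and Papadigenopoulos~\cite{fmp}, for the off-line non-preemptive
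makespan. They approximate these functions pointwise by fractionally
subadditive ones, which costs a factor $\ln m$. We have to avoid that loss.
Rigid jobs on fixed sets appear in stationary gang scheduling~\cite{ueter},
and jobs which slow each other down appear in~\cite{corunner}. The latter are
a case of polytope scheduling, studied by Im, Kulkarni and
Munagala~\cite{ikm} for completion time and flow time objectives.

Our proofs borrow several ideas. We use Feige's rounding
theorem~\cite{feige}. Comparing a random vector with an independent copy
comes from the theory of subadditive auctions~\cite{ffgl,cc}, and so does
bounding the value of lost items through their small marginals~\cite{dkl}.
We also use the stopping time argument of John and Nirenberg~\cite{jn},
exponential prices~\cite{aafpw}, and the halving adversary of~\cite{anr}.
Looking at the released jobs inside intervals around the present instant
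recalls~\cite{bkp}.

\subsection{This research}

Our first result is that, for subadditive jobs, simultaneity can be ignored.
If the processor times of the jobs satisfy the \emph{uniprocessor} demand
condition on each processor separately, then the jobs are feasible at speed
$80$ (Corollary~\ref{cor:criterion}). The condition is necessary at speed
$1$. It plays the role of the utilization bound of~\cite{ccg}.

We then bound the optimal on-line speed-up. The obvious upper bound is $m$,
obtained by giving the whole platform to one job at a time in {\tt EDF}
order. We prove the following; logarithms are in base $2$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
Jobs & Necessary & Sufficient & Statements\\
\hline
subadditive & $\log\log m-4$ & $(1+o(1))\log\log m$ &
\ref{thm:low}, \ref{thm:up}\\
rigid & $m^{1/4}/6$ & $\bigOh((m\log m)^{1/3})$ &
\ref{thm:genlow}, \ref{cor:rigid}\\
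arbitrary, with interference & $\lfloor\sqrt m\rfloor/2$ &
$26\sqrt{m\lceil\log m\rceil}$ & \ref{thm:genlow}, \ref{thm:genup}\\
\hline
\end{tabular}
\end{center}

The first lower bound uses only sequential jobs. Hence subadditive
parallelism does not increase the worst-case speed-up, even in its leading
constant, whereas rigid parallelism raises it from doubly logarithmic to
polynomial.

\subsection{Organization}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:feas} treats the
feasibility of subadditive jobs and Section~\ref{sec:online} their on-line
scheduling. Section~\ref{sec:general} removes the restriction.
Section~\ref{sec:disc} discusses the scope of the results and what remains
open.

\section{Definitions and assumptions}\label{sec:def}

A job set is finite. Job $j$ has a \emph{window} $[r_j,d_j)$ with
non-negative integer endpoints, an execution requirement $C_j>0$ and a rate
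function $\gamma_j$. An \emph{assignment} gives pairwise disjoint sets of
processors to jobs. A \emph{schedule} is a piecewise constant choice of
assignments, which may change at any real instant, and in which a job holds
processors only during its window. At \emph{speed} $s$ all rates are
multiplied by $s$. An on-line scheduler is deterministic and learns all the
parameters of $j$ at time $r_j$. It has \emph{speed-up} $s$ if, at speed $s$,
it meets all deadlines of every job set that is feasible at speed $1$.

No job arrives strictly between two integers. At an integer time $t$, the
scheduler can thus fix the schedule of $[t,t+1)$ and share any part of it
among several assignments. We use this in two ways. A random assignment can
be executed deterministically, each job receiving its expected rate. Also,
two schedulers of speeds $s$ and $s'$ can be run together at speed $s+s'$.

Inequalities between vectors are coordinatewise, $\one$ is the all-ones
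vector, $\|\cdot\|$ is the $\ell_1$ norm, and $y^+=\max(y,0)$.

\subsection{Plans}

\begin{definition}[plan]
A \emph{plan} is a function $\pi:2^P\to\mathbb{R}_+$. Its \emph{mass}, its
\emph{load} on processor $i$ and its \emph{value} for job $j$ are
$$|\pi|=\sum_S\pi(S),\qquad x(\pi)_i=\sum_{S\ni i}\pi(S),\qquad
\gamma_j(\pi)=\sum_S\pi(S)\gamma_j(S).$$
\end{definition}

Feige~\cite{feige} proved the following. If the functions $\gamma_j$ are
non-decreasing, subadditive and zero on $\emptyset$, and if $|\pi_j|\le1$ for
all $j$ and $\sum_jx(\pi_j)\le\one$, then some assignment $(S_j)$ satisfies
$\sum_j\gamma_j(S_j)\ge\frac12\sum_j\gamma_j(\pi_j)$.

\begin{lemma}\label{lem:feige}
Let subadditive jobs have plans with $|\pi_j|\le a$ and
$\sum_jx(\pi_j)\le a\one$. Then some random assignment gives every job $j$ an
expected rate of at least $\gamma_j(\pi_j)$ at speed $2a$.
\end{lemma}

\begin{proof}
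By scaling, assume $a=1$. Suppose that no convex combination of the rate
vectors of assignments dominates $(\gamma_j(\pi_j)/2)_j$. By separation there
are weights $w_j\ge0$ such that every assignment has
$\sum_jw_j\gamma_j(S_j)<\frac12\sum_jw_j\gamma_j(\pi_j)$. This contradicts
Feige's theorem for the functions $w_j\gamma_j$.
\end{proof}

\subsection{Slots and requests}

A \emph{slot} is an interval $[a2^k,(a+1)2^k)$ with $a\in\mathbb{N}$ and
$k\in\mathbb{Z}$. Its \emph{parent} is the slot twice as long which contains
it. Given vectors $x_J\in\mathbb{R}_+^m$, zero for all but finitely many
slots $J$, we put, for $t\in J$,
$$F_J(t)=\sum_{J':\,t\in J'\subseteq J}x_{J'},\qquad
b(J)=\frac1{|J|}\int_JF_J(t)\,dt
=\frac1{|J|}\sum_{J'\subseteq J}|J'|\,x_{J'}.$$
The vectors have \emph{demand at most $\sigma$} if $b(J)\le\sigma\one$ for
every slot $J$.

\begin{definition}[request]
A \emph{request} $(j,J,\pi)$ consists of a job $j$, a slot
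$J\subseteq[r_j,d_j)$ and a plan $\pi$. It is \emph{served} if $j$ receives
$|J|\gamma_j(\pi)$ units of execution during $J$ on account of this request.
\end{definition}

For a finite family of requests, $x_J$ is the sum of the loads $x(\pi)$ of
the requests with slot $J$. This defines the demand of the family. The family
has \emph{width at most $G$} if, for every job and every instant, the
requests of that job whose slots contain the instant have total mass at most
$G$. It is \emph{timely} if, for each integer $t$, the requests whose slots
start before $t+1$ are known at time $t$.

\section{The feasibility problem}\label{sec:feas}

In this section and the next, all jobs are subadditive. We begin with a
necessary condition.

\begin{theorem}\label{thm:nec}
If a job set is feasible, then there are plans $z_j$ with
$|z_j|\le d_j-r_j$ and $\gamma_j(z_j)\ge C_j$ such that, for every
interval $I$,
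\begin{equation}\label{eq:demand}
\sum_{j:\,[r_j,d_j)\subseteq I}x(z_j)\le|I|\,\one .
\end{equation}
\end{theorem}

\begin{proof}
Let $z_j(S)$ be the time in its window during which $j$ holds exactly $S$, in
a schedule which meets all deadlines.
\end{proof}

We call the existence of such plans the \emph{demand criterion}. To prove a
converse we must make long jobs yield the processors on which short jobs pile
up, without destroying their rates. The first lemma says that high piles are
rare.

\begin{lemma}\label{lem:tail}
Suppose that the demand is at most $\sigma>0$. For every slot $J$, processor
$i$ and integer $k\ge0$, the set $\{t\in J:F_{J,i}(t)>2\sigma k\}$ has length
at most $2^{-k}|J|$.
\end{lemma}

\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. Consider the maximal
slots $J'\subseteq J$ such that
$\sum_{J'\subseteq J''\subseteq J}x_{J'',i}>2\sigma$. They are disjoint, and
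$F_{J,i}>2\sigma$ on them, so their total length is at most $|J|/2$. Outside
them $F_{J,i}\le2\sigma$. On such a slot $J'$, maximality gives
$F_{J,i}\le2\sigma+F_{J',i}$. The bound for $k$, applied to each $J'$, gives
the bound for $k+1$ on $J$.
\end{proof}

The second lemma tells a job which processors to yield. Let $\mathcal{Y}$ be
the set of distributions of random vectors $Y\in\mathbb{N}^m$ such that
$\Pr[Y_i\ge k]\le2^{-k}$ for all $i$ and all $k\in\mathbb{N}$. The
coordinates may be correlated.

\begin{lemma}\label{lem:mirror}
For every subadditive $\gamma$ and every plan $\pi$ there is
$\mu\in\mathcal{Y}$ such that, for all $\nu\in\mathcal{Y}$ and independent
$Y\sim\mu$, $Z\sim\nu$,
$$\sum_S\pi(S)\,\E\,\gamma(\{i\in S:Y_i\ge Z_i\})\ge\gamma(\pi)/2 .$$
\end{lemma}

\begin{proof}
Call the left side $u(\mu,\nu)$. If $\mu=\nu$, the sets
$\{i\in S:Y_i\ge Z_i\}$ and $\{i\in S:Z_i\ge Y_i\}$ have the same
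distribution, and their union is $S$. Subadditivity gives
$u(\nu,\nu)\ge\gamma(\pi)/2$. The set $\mathcal{Y}$ is convex, closed and
uniformly tight, hence compact in $\ell_1(\mathbb{N}^m)$. The function $u$ is
bilinear and continuous. By the minimax theorem~\cite{sion},
$\max_\mu\min_\nu u=\min_\nu\max_\mu u\ge\gamma(\pi)/2$.
\end{proof}

\begin{theorem}\label{thm:dispatch}
Given $\sigma,G>0$, every timely family of requests of subadditive jobs, of
demand at most $\sigma$ and width at most $G$, can be served on-line at speed
$\max(16\sigma,4G)$.
\end{theorem}

\begin{proof}
For $y\ge0$ let $\delta(y)$ be the number of integers $k\ge1$ with
$y>2\sigma k$. For each request $(j,J,\pi)$ take $\mu$ from
Lemma~\ref{lem:mirror}; it depends only on $\gamma_j$ and $\pi$. For $t\in J$
define the plan
$$\pi_t(R)=\sum_S\pi(S)\Pr_{Y\sim\mu}
\bigl[\{i\in S:Y_i\ge\delta(F_{J,i}(t))\}=R\bigr].$$
It is known in time, and it has the same mass as $\pi$.

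If $t$ is uniform in $J$, then the distribution of
$(\delta(F_{J,i}(t)))_i$ belongs to $\mathcal{Y}$ by Lemma~\ref{lem:tail}.
Therefore
\begin{equation}\label{eq:half}
\int_J\gamma_j(\pi_t)\,dt\ge|J|\gamma_j(\pi)/2 .
\end{equation}

Now fix $t$ and $i$. We have
$x(\pi_t)_i\le2^{-\delta(F_{J,i}(t))}x(\pi)_i$. Order the slots containing
$t$ by increasing length. The numbers $F_{J,i}(t)$ are then the partial sums
of the $x_{J,i}$. Since $\delta$ is non-decreasing, the total load of the
plans $\pi_t$ on $i$ is at most
$$\sum_{J\ni t}x_{J,i}\,2^{-\delta(F_{J,i}(t))}
\le\int_0^\infty2^{-\delta(y)}\,dy=4\sigma .$$
Add up the plans $\pi_t$ of each job and apply Lemma~\ref{lem:feige}. At
speed $2\max(4\sigma,G)$, every request receives the rate $\gamma_j(\pi_t)$.
By~\eqref{eq:half}, twice this speed serves all requests.
\end{proof}

\begin{corollary}\label{cor:criterion}
For subadditive jobs, the demand criterion is necessary for feasibility at
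speed $1$ and sufficient for feasibility at speed $80$. The schedule can be
built on-line if each plan $z_j$ is supplied at time $r_j$.
\end{corollary}

\begin{proof}
Let $D=d_j-r_j$ and let $\ell$ be the power of two in $(D/4,D/2]$. Let $J_j$
be the first slot of length $\ell$ which starts at or after $r_j$. It lies in
the window of $j$. The requests $(j,J_j,z_j/\ell)$ are timely and have width
at most $4$. If $J_j$ lies in a slot $I$, then the window of $j$ extends at
most $|I|$ to the left of $I$ and $3|I|$ to its right. By~\eqref{eq:demand}
the demand is at most $5$. Apply Theorem~\ref{thm:dispatch}.
\end{proof}

Notice that no constant works for rigid jobs. Let the processors be the
points of a projective plane of order $n$. For each line take a job dedicated
to it, with window $[0,1)$ and requirement $1/(n+1)$. The criterion holds.
But any two lines meet, so a speed above $n\approx\sqrt m$ is needed.

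\section{The on-line scheduling problem}\label{sec:online}

An on-line scheduler has to choose the plans itself. We first show what this
must cost.

\begin{theorem}\label{thm:low}
For $m\ge4$, every on-line scheduler has speed-up at least $\log\log m-4$,
even for sequential jobs which can each use only two processors.
\end{theorem}

\begin{proof}
Let $k=\lfloor\log\log m\rfloor$ and $T=2^k$. We use $2^T\le m$ processors,
labelled by $\{0,1\}^T$. At each time $t=1,\ldots,T$ the adversary fixes a
bit $v_t$. Let $Q_t$ be the set of processors whose first $t$ coordinates are
$v_1,\ldots,v_t$. Below, $\ell$ ranges over $2,4,\ldots,T$.

At each integer time $r$, once $Q_r$ is fixed, consider every $\ell$ with
$r+\ell\le T$ and every pair of processors of $Q_r$ which differ exactly in
coordinate $r+\ell$. Release two jobs with window $[r,r+\ell)$ and
requirement $1-1/\ell$. Their rate is $1$ on the sets which meet the pair,
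and $0$ on the others.

We check that the job set is feasible for all choices of the bits. Take a
pair whose two jobs have deadline $d$. If the pair lies in $Q_{d-1}$, give
both jobs to its member outside $Q_d$. Otherwise give one job to each member.
The processor in $Q_T$ receives nothing. A processor in
$Q_{t-1}\setminus Q_t$ receives only jobs whose windows contain $[t-1,t)$. It
receives two jobs per window ending at $t$, and one job per other window.

Consider an interval of length $n\ge2$ with integer endpoints, and let
$\ell_0$ be the largest $\ell\le n$. At most $\min(\ell,n-\ell+1)+1$ jobs of
this processor have a window of length $\ell\le n$ inside the interval. The
total requirement inside the interval is thus at most
$$\sum_{\ell<\ell_0}(\ell+1)(1-1/\ell)+(n-\ell_0+2)
\le(\ell_0-2)+(n-\ell_0+2)=n .$$
So {\tt EDF} succeeds on each processor.

Now let an on-line scheduler meet all deadlines at speed $s$. Let $W_t(i)$ be
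$s$ times the time that processor $i$ spends on jobs of deadline at most $t$,
and let $a_t$ be the average of $W_t$ over $Q_t$. The set $Q_{t-1}$ splits
into pairs along coordinate $t$. Each pair has two jobs of deadline $t$ for
every $\ell\le t$. Hence the average of $W_t$ over $Q_{t-1}$ is at least
$a_{t-1}+\sum_{\ell\le t}(1-1/\ell)$. At time $t$ the adversary chooses $v_t$
so that $a_t$ is at least this average. Finally,
$$sT\ge a_T\ge\sum_\ell(T-\ell+1)(1-1/\ell)
\ge\sum_\ell(T-\ell-T/\ell)\ge(k-3)T ,$$
and $k-3\ge\log\log m-4$.
\end{proof}

\begin{theorem}\label{thm:up}
For subadditive jobs on $m\ge4$ processors there is an on-line scheduler with
speed-up $\log\log m+\bigOh((\log\log m)^{3/4})$.
\end{theorem}

The proof has three parts. We reduce the problem to the choice of one load
vector per slot. We then make these choices on-line. Lastly we serve the
resulting requests without losing a constant factor.

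\subsection{Scheduling problem reduction}

Fix an integer $g\ge1$. For a slot $J$ starting at $t$, put $h=2^g|J|$. The
\emph{batch} of $J$ consists of the jobs $j$ with
$$J\subseteq[r_j,d_j)\subseteq[t-h,t+h).$$
Plans $\pi_j$ for the jobs of the batch are \emph{admissible} if
$$|\pi_j|\le1,\qquad\gamma_j(\pi_j)\ge\frac{C_j}{2h},\qquad
\sum_jx(\pi_j)\le\one .$$
Let $X_J\subseteq[0,1]^m$ be the set of total loads $\sum_jx(\pi_j)$ of
admissible plans. It is compact and depends only on jobs released by time
$t$. It equals $\{0\}$ for all but finitely many slots. Serving an admissible
request $(j,J,\pi_j)$ gives $j$ at least $2^{-g-1}C_j$ units of execution.

\begin{lemma}\label{lem:reduction}
Every job belongs to at least $2^{g+1}-2g-5$ batches, whose slots have at
most $g+2$ different lengths. If the job set is feasible, there are vectors
$x^*_J\in X_J$ of demand at most $g+6$.
\end{lemma}

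\begin{proof}
Take a window $[r,d)$ of length $D$, and let $h_0$ be the power of two in
$[D/2,D)$. Put $h_k=2^kh_0$ and $\ell_k=2^{-g}h_k$. A batch containing the
job has $2h\ge D$ and $|J|\le D$, so $h=h_k$ for some $0\le k\le g+1$. For
such a $k$, the job is in the batch exactly when the start of the slot lies
in
$$[\max(r,d-h_k),\ \min(d-\ell_k,r+h_k)].$$
Put $a_0=2h_0-D$ and $a_k=D$ for $k\ge1$. This interval contains between
$a_k/\ell_k-2$ and $a_k/\ell_k+1$ multiples of $\ell_k$. Moreover
$$\sum_{k\ge0}\frac{a_k}{\ell_k}
=2^g\Bigl(2-\frac D{h_0}+\frac D{h_0}\Bigr)=2^{g+1},$$
and the terms with $k\ge g+2$ add up to at most $1$. The number of batches is
thus at least $2^{g+1}-2g-5$ and at most $2^{g+1}+g+2\le2^{g+2}$.

Take the plans $z_j$ of Theorem~\ref{thm:nec}. The plans $z_j/(2h)$ are
admissible for each batch, by~\eqref{eq:demand} applied to $[t-h,t+h)$. Let
$x^*_J$ be their total load. In the sum $\sum_{J\subseteq I}|J|x^*_J$, the
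$g$ largest lengths contribute at most $g|I|\one$. The other slots have
$h\le|I|$, so their jobs have windows inside the interval of length $3|I|$
centred on $I$. Each such job contributes $2^{-g-1}x(z_j)$ per batch, hence
at most $2x(z_j)$ in all. By~\eqref{eq:demand} these slots contribute at most
$6|I|\one$.
\end{proof}

\subsection{Choosing the loads}

\begin{lemma}\label{lem:pack}
Let $c\ge1$, let $L\ge1$ be an integer, and put $B=2^L$, $A=16c$ and
$\sigma=L+1+A$. Assume that
\begin{equation}\label{eq:B}
B\ge8\sigma\ln(8m^2\sigma^2B).
\end{equation}
Let $X_J\subseteq[0,1]^m$ be compact sets, equal to $\{0\}$ for all but
finitely many slots, which contain vectors $x^*_J$ of demand at most $c$.
One can choose each $x_J\in X_J$, knowing only the sets of the slots which
start no later than $J$, so that for every slot $I$ and processor $i$
\begin{equation}\label{eq:excess}
\frac1{|I|}\int_I\bigl(F_{I,i}(t)-L-1\bigr)^+dt\le A .
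\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=1/(4\sigma)$, $\kappa=1/(2m\sigma)$ and
$\varepsilon=\kappa\eta/m=1/(8m^2\sigma^2)$.

\medskip\noindent\emph{The rule.}
Let $M(J)=\sum_{J'\supseteq J}\|x_{J'}\|_\infty$. A slot $H$ is a
\emph{guard} if $\lfloor M(H)\rfloor$ is larger than the same quantity for
its parent. There are finitely many guards. Consider a chain of consecutive
nested slots, and let $y$ be the sum of $\|x_J\|_\infty$ along it. The chain
contains at most $1+y$ guards, and $y<1$ if it contains none.

For a slot $H$, let $H_1,\ldots,H_B$ be its subslots of length $|H|/B$, from
left to right, and let $H^-$ be the parent of $H_1$. Each slot has a
\emph{price vector}
$$p_J=\one+\sum_{J'\supseteq J}q_{J'} .$$
Here $q_J=w_H^u$ if $J=H_u$ for a guard $H$, and $q_J=0$ otherwise, where
\begin{equation}\label{eq:w}
w_H^1=\varepsilon\|p_{H^-}\|\,\one,\qquad
w_{H,i}^{u+1}=w_{H,i}^u\bigl(1+\eta(b_i(H_u)-2c)\bigr)\quad(1\le u\le B).
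\end{equation}
These vectors are positive, because $2c\eta\le1/32$. We choose $x_J$ to
minimize $p_J\cdot x$ over $X_J$. The price $p_J$ depends only on choices
made for slots which start before $J$ or strictly contain it. So the rule is
well defined and uses only the permitted information.

\medskip\noindent\emph{The induction.}
We prove~\eqref{eq:excess} by induction on $|I|$, together with
\begin{equation}\label{eq:guard}
\frac1B\sum_{u=1}^Bb(I_u)\le A\one\qquad\text{if $I$ is a guard.}
\end{equation}
Both hold for short enough slots. Inequality~\eqref{eq:excess} implies
$b(I)\le\sigma\one$. Since $F_I\le L\one+F_{I_u}$ on $I_u$,
inequality~\eqref{eq:guard} implies that $(F_{I,i}-L)^+$ has average at most
$A$ on $I$, and in particular it implies~\eqref{eq:excess}.

Suppose that $I$ is not a guard. On each maximal guard $H\subset I$ we have
$F_I\le\one+F_H$, and outside these disjoint slots $F_I\le\one$. So
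\eqref{eq:excess} follows from~\eqref{eq:guard} for these guards.

From now on $I$ is a guard. We know that $b(J)\le\sigma\one$ for
$J\subsetneq I$. We must show that
$\alpha=\max_i\frac1B\sum_ub_i(I_u)$ is at most $A$. Let $\mathcal{T}$ be the
set of slots contained in some $I_u$, and let $e_u$ be the price vector of
the parent of $I_u$.

\medskip\noindent\emph{Guards are sparse.}
Put $\zeta_J=1$ if $J=H_1$ for a guard $H$, and $\zeta_J=0$ otherwise. For
$J\in\mathcal{T}$ we claim that
\begin{equation}\label{eq:sparse}
\kappa\sum_{J'\subseteq J}|J'|\zeta_{J'}\le|J| .
\end{equation}
An instant $t\in J$ lies in at most $1+\|F_J(t)\|$ guards $H\subseteq J$, so
these guards have total length at most $(1+m\sigma)|J|$. The guards
$H\supsetneq J$ have distinct lengths, so those of their slots $H_1$ which
lie in $J$ have total length at most $2|J|$. The claim follows from
$3+m\sigma\le2m\sigma$.

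\medskip\noindent\emph{The price of $I$ is bounded by the outer prices.}
We have $p_J\cdot(x_J-x^*_J)\le0$ for every $J$. Letting $H$ range over the
guards contained in $I$, including $I$, we get
\begin{equation}\label{eq:opt}
\sum_{J\in\mathcal{T}}|J|\,p_J\cdot(x_J-x^*_J-\kappa\zeta_J\one)
\le-\kappa\sum_H|H_1|\,\|p_{H_1}\| .
\end{equation}
For $J\subseteq I_u$ we have
$p_J=e_u+\sum_{J\subseteq J'\subseteq I_u}q_{J'}$. For $J'\in\mathcal{T}$,
the demand bound on $x^*$ and~\eqref{eq:sparse} give
$$\sum_{J\subseteq J'}|J|\,(x_J-x^*_J-\kappa\zeta_J\one)
\ge|J'|\,(b(J')-2c\one).$$
Exchanging the sums, the left side of~\eqref{eq:opt} is therefore at least
$$-2c|I_1|\sum_u\|e_u\|+\sum_H|H_1|\sum_{u=1}^Bw_H^u\cdot(b(H_u)-2c\one).$$
By~\eqref{eq:w} the last inner sum equals
$(\|w_H^{B+1}\|-\|w_H^1\|)/\eta$. Also
$\|w_H^1\|/\eta=\kappa\|p_{H^-}\|\le\kappa\|p_{H_1}\|$, so the right side
of~\eqref{eq:opt} cancels the terms $\|w^1_H\|$. Of the remaining positive
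terms we keep only that of $H=I$, and obtain
\begin{equation}\label{eq:wealth}
\|w_I^{B+1}\|\le2c\eta\sum_u\|e_u\|\le B\max_u\|e_u\| .
\end{equation}

\medskip\noindent\emph{The outer prices grow slowly.}
The vector $e_u$ is the sum of $p_I$ and, for $1\le k<L$, of the vector $q_J$
of the slot $J\supset I_u$ of length $2^k|I_1|$. Fix $k$. The $B/2^k$ slots
of this length in $I$ are consecutive slots $H_v$ of the same slot
$H\supset I$. Their values $b_i$ have average at most $k+\alpha$.
By~\eqref{eq:w}, each of their vectors $q_J$ is at most the first one
multiplied by
$$\exp\bigl(\eta B(k+\alpha)/2^k\bigr)\le\exp\bigl(\eta B(1+\alpha)/2\bigr).$$
This also holds if $H$ is not a guard, as the vectors are then zero. Hence
\begin{equation}\label{eq:slow}
\|e_u\|\le\|e_1\|\exp\bigl(\eta B(1+\alpha)/2\bigr).
\end{equation}

\medskip\noindent\emph{The price of $I$ grows faster.}
For $0\le y\le\sigma$ we have
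$$1+\eta(y-2c)\ge(1+\eta y)(1-2c\eta)\ge\exp\bigl(\eta(3y/4-3c)\bigr).$$
Recall that $p_{I^-}=e_1$. The coordinate which attains $\alpha$ gives
$$\|w_I^{B+1}\|\ge\varepsilon\|e_1\|\exp\bigl(\eta B(3\alpha/4-3c)\bigr).$$
Together with~\eqref{eq:wealth}, \eqref{eq:slow} and~\eqref{eq:B}, this yields
$$\frac\alpha4\le3c+\frac12+\frac{\ln(B/\varepsilon)}{\eta B}\le3c+1 .$$
So $\alpha\le16c=A$.
\end{proof}

\subsection{Serving the requests}

Theorem~\ref{thm:dispatch} would now give a speed-up $\bigOh(\log\log m)$. To
obtain the exact leading term, we apply it only to a small part of the load.

\begin{lemma}\label{lem:serve}
Let a timely family of requests of subadditive jobs have width at most $G$
and satisfy~\eqref{eq:excess}. Let $0<\theta<1$, and put
$$\Lambda=L+1+A/\theta,\qquad s_1=\Lambda/(1-\theta),\qquad
K=\lfloor s_1/G\rfloor .$$
If $K\ge\theta^{-3}$, then the family can be served on-line at speed
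$s_1+\max(32\theta(L+1+A),4G)$.
\end{lemma}

\begin{proof}
We run two schedulers. The first has speed $s_1$ and uses the following
random assignment at time $t$. Each job independently draws at most one pair
formed by one of its requests $(j,J,\pi)$ with $t\in J$ and by a set $S$.
This pair has probability $\pi(S)K/s_1$, and these probabilities add up to at
most $GK/s_1\le1$. The job \emph{claims} the processors $i\in S$ with
$F_{J,i}(t)\le\Lambda$. Time is shared equally among $K$ rounds. A processor
with at most $K$ claims serves each claimant in a different round. The other
processors stay idle.

Let $R\subseteq S$ be the set of processors which do not serve $j$. The
rounds partition $S\setminus R$. By subadditivity, the rate of $j$ is at
least $(s_1/K)(\gamma_j(S)-\gamma_j(R))$. The request thus receives at least
$|J|(\gamma_j(\pi)-\gamma_j(\pi'))$ units of execution, where
$$\pi'(R')=\sum_S\pi(S)\,\frac1{|J|}\int_J
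\Pr[R=R'\mid j\text{ draws this request and }S\text{ at time }t]\,dt .$$

Clearly $|\pi'|=|\pi|$. We claim that $x(\pi')\le2\theta x(\pi)$. A processor
$i\in S$ belongs to $R$ for one of two reasons. The first is that
$F_{J,i}(t)>\Lambda$. By~\eqref{eq:excess} this happens during at most a
fraction $\theta$ of $J$. The second is that at least $K$ other jobs claim
$i$. The slots $J'\ni t$ with $F_{J',i}(t)\le\Lambda$ have total load at most
$\Lambda$ on $i$. So the number of other claims is a sum of independent
indicators, of mean at most $K\Lambda/s_1=(1-\theta)K$, and it is independent
of the draw of $j$. By Chebyshev's inequality it reaches $K$ with probability
at most $1/(\theta^2K)\le\theta$. This proves the claim.

The plan $\pi'$ is not known when $J$ starts. However, we can then find a
plan $\pi''$ of maximum value among those with mass at most $|\pi|$ and load
at most $2\theta x(\pi)$. By the claim, $\gamma_j(\pi'')\ge\gamma_j(\pi')$.
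The requests $(j,J,\pi'')$ are timely, with width at most $G$ and demand at
most $2\theta(L+1+A)$. The second scheduler serves them by
Theorem~\ref{thm:dispatch}, which makes up the loss of the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Speed $m$ always suffices, so we may assume that $m$ is large. Put
$\lambda=\log\log m$ and
$$g=\lceil\log\lambda\rceil,\qquad c=g+6,\qquad
L=\lceil\lambda+2\log\lambda\rceil,\qquad\theta=\lambda^{-1/4}.$$
Then $\sigma=\lambda+\bigOh(\log\lambda)$ and $B=\Theta(\lambda^2\log m)$.
The right side of~\eqref{eq:B} is $\bigOh(\lambda\log m)$, so~\eqref{eq:B}
holds. By Lemma~\ref{lem:reduction} we can apply Lemma~\ref{lem:pack} to the
sets $X_J$.

For each slot $J$, issue requests with admissible plans of total load $x_J$.
They are timely because release times are integers, and their width is at
most $G=g+2$. We have $K=\Theta(\lambda/\log\lambda)\ge\theta^{-3}$, so
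Lemma~\ref{lem:serve} serves them at speed $\lambda+\bigOh(\lambda^{3/4})$.
By Lemma~\ref{lem:reduction}, each job receives at least a fraction
$$1-(2g+5)2^{-g-1}=1-\bigOh(\log\lambda/\lambda)$$
of its requirement. Dividing the speed by this fraction completes every job.
\end{proof}

\section{Unrestricted parallelism}\label{sec:general}

We now drop subadditivity. We also consider a model in which the rate of a
job may depend on the jobs which run with it.

\begin{definition}[interfering jobs]
A set of \emph{interfering jobs} has windows and requirements as before, and
a finite set of \emph{configurations}. A configuration is a non-negative
vector of rates, indexed by the jobs, with at most $m$ non-zero entries.
Replacing entries of a configuration by zero gives a configuration. A
schedule uses configurations in place of assignments. An on-line scheduler
knows the configurations supported on the jobs released so far.
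\end{definition}

Jobs with arbitrary rate functions are a special case. So are sequential jobs
on identical processors when some pairs of jobs \emph{conflict}, i.e., may
not run at the same time.

\begin{theorem}\label{thm:genlow}
Every on-line scheduler has speed-up at least $\lfloor\sqrt m\rfloor/2$ for
interfering jobs, and at least $m^{1/4}/6$ for rigid jobs.
\end{theorem}

\begin{proof}
Let $Q\ge2$ be an integer and let $k=Q^2$. We first defeat every scheduler of
speed $s<Q/2$ using jobs of rate $1$ with conflicts.

The interval $[0,Q^k)$ is a \emph{block} of level $k$. A block of level
$a\ge1$ has length $Q^a$ and is cut into $Q$ \emph{phases}, which are blocks
of level $a-1$. At the start of a block of level $a\ge1$, release $Q$
pairwise conflicting jobs. Each has the block as its window and has
requirement $Q^{a-1}$. In the first phase they receive at most $sQ^{a-1}$
units of execution in all. So one of them, the \emph{victim}, still needs at
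least $Q^{a-1}/2$ units after that phase. Every job of lower level which is
released in a later phase of this block conflicts with the victim. There are
no other conflicts.

The job set is feasible on $k$ processors. In each block, run the victim in
the first phase and the other jobs, in the order of their indices, in the
other phases. One job per level runs at each instant, and no two of these
conflict. We call this the \emph{reference schedule}.

Say that a victim runs \emph{late} when it runs after the first phase of its
block. Two victims cannot run late at the same time, since the block of one
would lie in a later phase of the block of the other. At each level, the
on-line scheduler must perform at least $Q^{k-1}/2$ units of late execution.
Hence $sQ^k\ge kQ^{k-1}/2$, which contradicts $s<Q/2$. Taking
$Q=\lfloor\sqrt m\rfloor$ gives the first bound, which is trivial for $m<4$.

We now produce these conflicts with rigid jobs. Let $Q=2^p$, and index the
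jobs of a block by $q\in\mathbb{F}_2^p$. Each level has its own pool of
$4Q^2$ processors, labelled by
$\mathbb{F}_2^p\times\mathbb{F}_2\times\{1,\ldots,2Q\}$. In each pool let
$$A_q=\{(y,\langle q,y\rangle,n):y\in\mathbb{F}_2^p,\ 1\le n\le2Q\}.$$
These sets intersect pairwise, and $|A_q\setminus A_{q'}|=Q^2=k$ for
$q\ne q'$.

Job $q$ of level $a$ needs $A_q$ in pool $a$. For each $a'>a$, its window
lies in one phase of a block of level $a'$. If this is the first phase, the
job needs nothing in pool $a'$. Otherwise the victim $v$ of that block is
already known, and so is the job $q'$ which the reference schedule runs in
that phase. Our job then needs the $a$-th element of $A_v\setminus A_{q'}$ in
pool $a'$. All the conflicts used above are present, and the jobs which run
together in the reference schedule have disjoint sets.

The construction uses $4Q^4$ processors. For $m\ge64$, the largest possible
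$Q$ satisfies $Q/2\ge m^{1/4}/6$. For smaller $m$ the bound is trivial.
\end{proof}

The first bound is tight up to a factor $\bigOh(\sqrt{\log m})$.

\begin{theorem}\label{thm:genup}
Let $N\ge2$. For interfering jobs whose configurations have at most $N$
non-zero entries, there is an on-line scheduler with speed-up
$26\sqrt{N\lceil\log N\rceil}$. In particular, one may take $N=m$ when
$m\ge2$.
\end{theorem}

\begin{proof}
Measure the work of each job in units of its highest rate. Each job can then
run alone at rate $1$, and every configuration has norm at most $N$. Put
$k=\lceil\log N\rceil$ and $\theta=\sqrt{kN}$, so that $1\le\theta\le N$.

Let $w$ be the vector of remaining work of the released jobs, and let $w^d$
be its restriction to the jobs of deadline at most $d$. Let $v_d$ be the
largest norm of a configuration supported on the unfinished jobs among them.
Running jobs cannot increase $v_d$. At speed $s$, the interval $[t,t+1)$
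offers a \emph{budget} of $s$ units of unit-speed time. After the releases at
time $t$, we spend it in two stages.
\begin{enumerate}
\item For each $i=0,\ldots,k-1$, use a budget $12N/\theta$ as follows. While
budget remains and $v_d>2^i\theta$ for some $d$, take the least such $d$. Run
a configuration attaining $v_d$ until one of its jobs finishes or the budget
is spent.
\item With a total budget $14\theta$, consider $d=t+1,t+2,\ldots$ in turn,
stopping when $v_d>\theta$ or when the budget is spent. If
$\|w^d\|>2\theta(d-t-1)$, scale $w^d$ down proportionally until equality
holds. This is done by running jobs one at a time, so that one unit of work
costs one unit of budget.
\end{enumerate}
Both stages take finitely many steps. The speed is
$12kN/\theta+14\theta=26\theta$.

Suppose that the job set is feasible and that $d$ is the first missed
deadline. From now on we count only the jobs of deadline at most $d$. Let
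$W(t)$ be their remaining work at time $t$, before the releases at $t$. Then
$W(0)=0$ and $W(d)>0$. Let $t_0<d$ be the last integer with
$W(t_0)\le2\theta(d-t_0)$, and put $T=d-t_0$. By feasibility, the work
released in $[t_0,d)$ is at most $NT$. So the work done in $[t_0,d)$ is at
most $2\theta T+NT\le3NT$.

For $t_0\le t<d$, let $v(t)$ be the value of $v_d$ after the first stage.
Suppose that $v(t)>\theta$, and take the largest $i$ with $2^i\theta<v(t)$.
Then $i<k$. The whole budget of index $i$ was spent on jobs of deadline at
most $d$, at a total rate of at least $v(t)/2$. Therefore
$$\sum_{t:\,v(t)>\theta}v(t)\le\frac{2\cdot3NT}{12N/\theta}
=\frac{\theta T}2 .$$
It follows that $\sum_tv(t)\le3\theta T/2$, and that $v(t)\le\theta$ for at
least $T/2$ values of $t$.

Let $w^*$ be the remaining work in a feasible unit-speed schedule, and define
the \emph{lag} as $\sum_j(w_j-w^*_j)^+$. It is at most $2\theta T$ at time
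$t_0$, and releases do not change it. In each unit interval we account first
for the first stage, then for the feasible schedule, and then for the second
stage. Neither stage increases the lag. The feasible schedule increases it
only through jobs with $w_j>0$, hence by at most $v(t)$.

Suppose that $v(t)\le\theta$. Since $W(t+1)>2\theta(d-t-1)$, the second stage
spent its whole budget on vectors $w^{d'}$ with $d'\le d$. Consider a moment
at which $w^{d'}$ is being scaled. The feasible schedule completes the jobs
in its support by time $d'$, and works on them at a total rate of at most
$v_{d'}\le\theta$. Their values $w^*_j$ thus add up to at most
$\theta(d'-t-1)\le\|w^{d'}\|/2$. So the jobs with $w_j>w_j^*$ carry at least
half of $\|w^{d'}\|$, and they receive at least half of the work. The second
stage therefore lowers the lag by at least $7\theta$.

The lag at time $d$ is at most $2\theta T+3\theta T/2-7\theta T/2=0$. But it
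equals $W(d)>0$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:rigid}
For rigid jobs on $m\ge2$ processors there is an on-line scheduler with
speed-up $\bigOh((m\log m)^{1/3})$.
\end{corollary}

\begin{proof}
Put $\omega=\lceil(m\log m)^{1/3}\rceil$. At most $m/\omega$ jobs with
$|S_j|>\omega$ can run together, so Theorem~\ref{thm:genup} schedules these
jobs at speed $\bigOh(\omega)$.

The other jobs get an additional speed $4\omega$. At each instant, scan the
active unfinished ones by increasing window length, and run each job whose
processors are still free. Suppose that a job $j$ with a window of length $D$
misses its deadline. Throughout that window, some processor of $S_j$ is held
by a job whose window is no longer. The windows of all these jobs lie in an
interval of length $3D$. By feasibility their requirements add up to at most
$3D\omega$, which is less than the $4D\omega$ units they would have received.
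\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Tasks and processor types}

The upper bounds apply to feasible sporadic task systems with arbitrary
deadlines, provided that arrival times and deadlines are integers and that
the jobs of one task are independent. Indeed, a missed deadline involves only
finitely many jobs. The lower bounds concern job sets. We do not claim them
for a sporadic system whose parameters are known in advance.

Suppose that the processors fall into $k$ types and that each subadditive
$\gamma_j(S)$ depends only on the number of processors of each type in $S$.
The plans of Theorem~\ref{thm:nec} can then be averaged over the permutations
which preserve types. We may thus restrict $X_J$ to loads which are constant
on each type, and apply Lemma~\ref{lem:pack} in dimension $k$, adding zero
coordinates if $k$ is small. Lemma~\ref{lem:serve} does not depend on $m$.
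So the speed-up is at most $(1+o(1))\log\log k$ as $k$ grows, and it is
bounded by a constant for any fixed number of types.

\subsection{Optimality and future work}

The on-line speed-up is determined up to lower order terms for subadditive
jobs, and up to a factor $\bigOh(\sqrt{\log m})$ for interfering jobs. For
rigid jobs we have not determined the exponent, which lies between $1/4$ and
$1/3$. The constant $80$ of the demand criterion has not been optimized.

As in the optimality result of~\cite{ccg}, preemptions and migrations are not
counted. We also make no claim of polynomial running time: the schedulers
optimize over arbitrary set functions, and Lemma~\ref{lem:mirror} is an
existence statement. It remains to find out which of these bounds can be
reached efficiently, and with how many preemptions.

\end{document}
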